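\documentclass[12pt,leqno,letterpaper]{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,titlesec,natbib}
\allowdisplaybreaks
\titleformat{\section}[block]{\centering\large\bfseries}{\thesection.}{0.08in}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.04in}{}[.]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\hB}{\widehat{\mathcal B}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sR}{\mathsf R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{Im}

\title{\Large\bfseries Limits of Eigenvector Correction in HDLSS Spiked Covariance Models with Unknown Smooth Noise Laws}
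\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With \(p\) variables and only \(n\) observations, the sample eigenvectors of a
covariance model with \(q\) strong spikes are inconsistent but can be improved.
The best variable-by-variable estimator is an oracle rule that depends on the
loadings and on the noise distributions. We determine how closely the data can
reproduce this rule, up to a rotation, when every variable has its own unknown
noise law. We assume bounded loadings, i.i.d.\ scores with bounded marginal
densities and variances, and independent noise entries, each a standard
Gaussian plus an independent sub-Gaussian term. As \(n\to\infty\), uniformly
over \(\log p\geq n(\log n)^2\), the minimax mean absolute distance to the
oracle is
\[
 p^{-1/2+o(1)}+\exp\bigl\{-(n!)^{1/q+o(1)}\bigr\}.
\]
No fixed sample size attains the oracle, but the shortfall is doubly
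exponentially small in \(n\). Accuracy polynomial in \(p\) has a sharp threshold
at \(n\sim q\log\log p/\log\log\log p\).
\end{abstract}

\section{Introduction}

Principal component analysis is often applied to many variables observed only a
few times. In this high-dimensional, low-sample-size (HDLSS) regime, spikes
that grow in proportion to the dimension are easy to detect, yet the sample
eigenvectors stay a positive angle away from their population counterparts; see
\citet{hall2005}, \citet{jung2012} and \citet{bernstein2026}. Two questions
follow: how much of this error can be measured, and how much can be removed.

Let \(\mathcal H\) and \(\cB\) hold the \(q\) leading sample and population
eigenvectors, and put \(\Xi=\mathcal H^\top\cB\). \citet{gs2026} address the
first question for fixed \(n\). The Gram matrix \(\Xi\Xi^\top\) can be
recovered, whereas for \(q\geq2\) an unknown rotation of \(\cB\) prevents uniform
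recovery of \(\Xi\). \citet{bernstein2026} reach a parallel conclusion. We take
up the second question and, in view of these results, measure all errors up to
a rotation.

The James--Stein corrections of \citet{gps2022}, \citet{shkolnik2022} and
\citet{gs2024} remove part of the error. When the shrinkage target is the
constant vector, they apply one affine map to every row of the data matrix, as
PCA applies one linear map. The natural benchmark is the best map of any kind.
This is the compound decision oracle of \citet{robbins1951}. It exploits the
distribution of the loadings, the shapes of the noise distributions, and any
dependence between the two.

For known Gaussian noise, such oracles can be imitated at nearly parametric
rates \citep{jiang2009,saha2020}, and \citet{zhong2022} develop empirical Bayes
PCA with both dimensions large. \citet{montanari2018} adapt to an unknown noise
law common to all entries. In a factor model, however, there is little reason
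for two variables to share a noise law, and a handful of observations cannot
estimate any one of these laws. The closest result that we know is due to
\citet{ignatiadis2023}. For \(n\) repeated measurements of each unit, with
unit-specific unknown noise, they asymptotically match the oracle that is
allowed \(n-1\) of the measurements. Our benchmark is the oracle that uses all
\(n\).

We work with bounded loadings, continuously distributed scores, and independent
sub-Gaussian noise that has a Gaussian component (Assumption~\ref{asm}). Write
\(\sD^*(n,p)\) for the minimax mean absolute distance to the oracle.
Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:intro}
 \sD^*(n,p)=p^{-1/2+o(1)}+\exp\bigl\{-(n!)^{1/q+o(1)}\bigr\}
\end{equation}
as \(n\to\infty\), uniformly over \(\log p\geq n(\log n)^2\). The first term is
already present for homoskedastic Gaussian noise of unknown variance. The second
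is therefore the price of \(p\) unknown noise laws. It is positive for every
fixed \(n\), and it becomes negligible once \(n\) passes
\(q\log\log p/\log\log\log p\) (Corollary~\ref{cor:threshold}). The excess
squared error over the oracle has the same threshold. The estimator that attains
\eqref{eq:intro} also has an estimable alignment Gram matrix, and it predicts the
factor exposures of portfolios chosen from the data
(Corollary~\ref{cor:gram}).

The starting point is elementary. Permuting the weights in a linear combination
of the \(n\) observations leaves its noise distribution unchanged but alters its
exposure to the factors. \citet{lei2021} use this fact to build exact regression
tests. Here it turns the problem into interpolation from \(n!\) points of
\(\R^q\). Interpolation over a finite design also identifies moments in random
coefficient models \citep{hermann2021,botosaru2026}, and the reconstruction of a
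function from finitely many projections \citep{logan1975} is a close analogy.
The work lies in proving that the interpolation is stable at all the relevant
frequencies, and that it fails, by a quantifiable amount, just beyond degree
\((n!)^{1/q}\).

Section~\ref{sec:main} describes the model, the oracle and the estimator, and
states the results. The appendix contains the auxiliary lemmas and the proofs of
the upper and lower bounds.

\section{Model and Main Results}\label{sec:main}

\subsection{The HDLSS model with variable-specific noise}

Fix \(q\geq1\) and \(L\geq3\sqrt q\), both known. The letter \(C\) denotes
positive constants that depend only on \(q\) and \(L\) and may change from line
to line. For \(n>q\) and \(p\geq2q\) we observe
\[
 Y=BM^\top+\mathcal E\in\R^{p\times n},
 \qquad\text{with rows}\qquad y_i=M\beta_i+e_i\in\R^n .
\]
Let \(\mathcal F\) be the set of laws of \(\xi+\zeta\), where \(\xi\) is standard
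normal, \(\zeta\) is independent of \(\xi\), and
\(\EE e^{t\zeta}\leq e^{L^2t^2/2}\) for all real \(t\). These laws have mean
zero. They include the normal laws with variance in \([1,1+L^2]\), as well as
skewed and multimodal laws.

\begin{assumption}\label{asm}
The loadings, scores and noise satisfy the following.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0in]
\item The matrix \(B\in\R^{p\times q}\) is deterministic, \(B^\top B=pI_q\), and
its rows satisfy \(|\beta_i|\leq L\).
\item The rows \(m_1,\dots,m_n\) of \(M\in\R^{n\times q}\) are i.i.d.\ with mean
zero and \(\EE|m_1|^2\leq L^2\). For each unit vector \(\theta\), the variable
\(\theta^\top m_1\) has a density bounded by \(L\).
\item The entries of \(\mathcal E\) are independent of each other and of \(M\).
Those in row \(i\) have a common law \(F_i\in\mathcal F\).
\end{enumerate}
\end{assumption}

A \emph{model} is a choice of \(B\), of the score law and of
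\(F_1,\dots,F_p\), all unknown. The population covariance is
\(\Sigma=B\Omega B^\top+\operatorname{diag}(\delta_i^2)\), where
\(\Omega=\EE m_1m_1^\top\) and \(\delta_i^2\) is the variance of \(F_i\). Let
\(\cB\) hold the \(q\) leading eigenvectors of \(B\Omega B^\top\). It equals
\(B/\sqrt p\) up to an orthogonal factor. When the \(\delta_i\) are equal, as in
\citet{gs2026}, \(\cB\) holds the leading eigenvectors of \(\Sigma\).

\subsection{The oracle correction}

An estimator is a measurable function \(\hB\in\R^{p\times q}\) of \(Y\). We write
its rows as \(\hat b_i^\top/\sqrt p\) and use the loss
\[
 \ell(\hB):=\min_{O\in O(q)}\|\hB-\cB O\|_F^2
 =\min_{O\in O(q)}\frac1p\sum_{i=1}^p|\hat b_i-O\beta_i|^2 .
\]
For PCA, \(\ell(\mathcal H)=2q-2\tr\{(\Xi\Xi^\top)^{1/2}\}\).

Let \(G\) be a probability law for a pair \((\beta,F)\), with \(|\beta|\leq L\)
and \(F\) in a finite subset of \(\mathcal F\). Given the pair, let
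\(e\in\R^n\) have i.i.d.\ entries with law \(F\). For \(m\in\R^{n\times q}\), let
\(f_{m,G}\) be the density of \(m\beta+e\), and define
\begin{gather*}
 \Phi_G(u,s):=\EE\, e^{\ii u^\top e+\ii s^\top\beta},\qquad
 \varphi_{m,G}(u):=\Phi_G(u,m^\top u),\\
 \eta_{m,G}(y):=\EE[\beta\mid m\beta+e=y].
\end{gather*}
The Fourier transforms of \(f_{m,G}\) and \(\eta_{m,G}f_{m,G}\) are,
respectively,
\begin{equation}\label{eq:fourier}
 \varphi_{m,G}(u)\qquad\text{and}\qquad-\ii\,\nabla_s\Phi_G(u,m^\top u).
\end{equation}
Let \(G_p\) be the empirical law of the pairs \((\beta_i,F_i)\). The
\emph{oracle rule} \(\eta^*:=\eta_{M,G_p}\) minimizes
\(p^{-1}\sum_i\EE[\,|\eta(y_i)-\beta_i|^2\mid M]\) over all measurable
\(\eta:\R^n\to\R^q\). Call the minimum \(\ell^*\). The \emph{distance to the
oracle} and the \emph{regret} of an estimator are
\[
 \sD:=\min_{O\in O(q)}\frac1p\sum_{i=1}^p|\hat b_i-O\eta^*(y_i)|,
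 \qquad \sR:=\ell(\hB)-\ell^* .
\]
Projecting each \(\hat b_i\) onto the ball of radius \(L\) increases neither
quantity, so we always assume \(|\hat b_i|\leq L\). Put
\(\varepsilon_p:=\sqrt{(\log p)/p}\). We have
\(|\hat b_i-O\beta_i|^2\leq|\eta^*(y_i)-\beta_i|^2+4L|\hat b_i-O\eta^*(y_i)|\).
Hoeffding's inequality, conditionally on \(M\), then gives
\begin{equation}\label{eq:RD}
 \sR\leq4L\sD+C\varepsilon_p\qquad\text{with probability at least }1-1/p .
\end{equation}

\subsection{What is attainable}

\begin{defn}[Minimum-distance correction]
Call \((m,G)\) a candidate if \(\|m\|_2\leq n^2\) and
\(\int\beta\beta^\top dG=I_q\). Let
\(U:=p^{-1}\mathbb Z^n\cap[-\log p,\log p]^n\). Fix a finite list of candidates
whose vectors \((\varphi_{m,G}(u))_{u\in U}\) are \(1/p\)-dense, in the maximum
norm, among those of all candidates. Let \((\hat m,\hat G)\) be the first member
of the list that minimizes
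\[
 \max_{u\in U}\Bigl|\varphi_{m,G}(u)-\frac1p\sum_{i=1}^pe^{\ii u^\top y_i}\Bigr|,
\]
and set \(\hat b_i:=\eta_{\hat m,\hat G}(y_i)\).
\end{defn}

Such a list exists because the vectors form a bounded subset of
\(\mathbb C^U\).

\begin{theorem}[Upper bound]\label{thm:upper}
For each \(\epsilon\in(0,1/2)\) there is an \(n_0=n_0(q,L,\epsilon)\) with the
following property. If \(n\geq n_0\), \(\log p\geq n(\log n)^2\) and
Assumption~\ref{asm} holds, then the minimum-distance correction satisfies
\[
 \max\{\sD,\sR\}\leq p^{-1/2+\epsilon}+\exp\bigl\{-(n!)^{(1-\epsilon)/q}\bigr\}
\]
with probability at least \(1-\epsilon\).
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{The obstruction and the main theorem}

The next theorem applies to every estimator. The models that it produces have
Gaussian scores and equal noise variances. Their loadings and noise laws are
fixed before the scores are drawn.

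\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant \(C_*=C_*(q,L)\) such that the following statements hold with
\(\rho_n:=\exp\{-C_*^{\,n}(n!)^{1/q}\}\).
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0in]
\item If \(n>q\) and \(p\geq\rho_n^{-3}\), then for every estimator some model
satisfying Assumption~\ref{asm} has
\(\PP(\min\{\sD,\sR\}\geq\rho_n)\geq1/5\).
\item If \(n\geq C_*\), then for every estimator some such model with Gaussian
noise has \(\PP(\sD\geq e^{-C_*n}p^{-1/2})\geq1/5\).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part (a), the worst-case regret
does not vanish as \(p\to\infty\) for any fixed \(n\).

Let \(\sD^*(n,p)\) be the infimum of those \(t\) for which some estimator has
\(\PP(\sD\leq t)\geq9/10\) in every model satisfying Assumption~\ref{asm}. Define
\(\sR^*(n,p)\) in the same way.

\begin{theorem}[Minimax distance to the oracle]\label{thm:main}
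For each \(\epsilon\in(0,1/2)\), all sufficiently large \(n\), and all \(p\) with
\(\log p\geq n(\log n)^2\),
\[
 p^{-1/2-\epsilon}+e^{-(n!)^{(1+\epsilon)/q}}
 \leq\sD^*(n,p)\leq
 p^{-1/2+\epsilon}+e^{-(n!)^{(1-\epsilon)/q}} .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, applied with
\(\min\{\epsilon,1/10\}\). Since \(n=o(\log p)\), Theorem~\ref{thm:lower}(b)
gives \(\sD^*\geq2p^{-1/2-\epsilon}\geq1/p\). If \(p<\rho_n^{-3}\), this exceeds
\(\rho_n^3\). Otherwise part (a) gives \(\sD^*\geq\rho_n\). In both cases
\(\sD^*\geq\rho_n^3\geq2\exp\{-(n!)^{(1+\epsilon)/q}\}\) for large \(n\). Average
the two lower bounds.
\end{proof}

\begin{corollary}[Sharp sample-size threshold]\label{cor:threshold}
Let \(n_p^*:=q\log\log p/\log\log\log p\), fix \(\epsilon\in(0,1)\), and let
\(p\to\infty\) with \(n=n(p)\).
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0in]
\item If \(q<n\leq(1-\epsilon)n_p^*\), then \(\sD^*\) and \(\sR^*\) are at least
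\(p^{-o(1)}\).
\item If \(n\geq(1+\epsilon)n_p^*\) and \(n(\log n)^2\leq\log p\), then
\(\sD^*=p^{-1/2+o(1)}\) and \(\sR^*\leq p^{-1/2+o(1)}\).
\end{enumerate}
\end{corollary}

\begin{proof}
For \(n\sim cn_p^*\), Stirling's formula gives
\((n!)^{1/q}=(\log p)^{c+o(1)}\), while \(C_*^n=(\log p)^{o(1)}\). In case (a),
therefore, \(\rho_n=p^{-o(1)}\) and Theorem~\ref{thm:lower}(a) applies. In case
(b), the second terms in Theorems~\ref{thm:upper} and~\ref{thm:main} are
eventually below \(1/p\) when the parameter of those theorems is small enough.
\end{proof}

The corrected eigenvectors retain the property that \citet{gs2026} prove for
PCA: their alignment Gram matrix can be read from the data. They also predict
the exposures of portfolios with weights \(w(y_i)/p\), where the rule \(w\) may be
nonlinear and may be picked from a large family after seeing the data.

\begin{corollary}[Alignment and exposures]\label{cor:gram}
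Let \(\mathcal W\) be a fixed, finite, nonempty set of measurable maps
\(\R^n\to[-1,1]\). Let \(\hat\Xi:=\hB^\top\cB\), and let \(O\) attain the minimum
in \(\sD\). Under Assumption~\ref{asm}, with probability at least \(1-1/p\),
\begin{gather*}
 \|\hat\Xi\hat\Xi^\top-(\hB^\top\hB)^2\|_2\leq C(\sD+\varepsilon_p),\\
 \max_{w\in\mathcal W}\Bigl|\frac1p\sum_iw(y_i)(\hat b_i-O\beta_i)\Bigr|
 \leq\sD+C\sqrt{\frac{\log(p|\mathcal W|)}p}.
\end{gather*}
\end{corollary}

\begin{proof}
For bounded \(w\), the sum \(\sum_iw(y_i)(\eta^*(y_i)-\beta_i)\) has independent
terms and mean zero given \(M\), by the definition of \(\eta^*\). Hoeffding's
inequality and a union bound give the second claim. Taking for \(w\) the
coordinates of \(\eta^*/L\) shows that \(Z:=p^{-1}\sum_i\hat b_i(O\beta_i)^\top\)
is within \(C(\sD+\varepsilon_p)\) of \(\hB^\top\hB\). Finally,
\(ZZ^\top=\hat\Xi\hat\Xi^\top\).
\end{proof}

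\subsection{Why the proof uses continuous scores and smooth noise}

Continuity puts the rows of \(M\) in general position, so that permuting the
observations produces many different exposures. With repeated measurements all
rows of \(M\) coincide, and permutations produce nothing new. Thus a score
density, which drives the impossibility theorem of \citet{gs2026}, is also what
makes our positive result possible.

The Gaussian component of the noise makes high frequencies negligible. For
general sub-Gaussian noise one can add independent Gaussian noise of any fixed
variance and rescale. Theorem~\ref{thm:upper} then applies with a larger \(L\),
but the benchmark becomes the oracle for the perturbed data.

\subsection{Proof idea}

The data estimate \(\Phi_{G_p}(u,M^\top u)\). By \eqref{eq:fourier}, the oracle
also needs the gradient in \(s\) at the same point. Whatever the noise laws,
\(\Phi_{G_p}\) is symmetric in the coordinates of \(u\). For each permutation
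matrix \(\pi\),
\begin{equation}\label{eq:perm}
 \Phi_{G_p}(u,M^\top\pi u)=\varphi_{M,G_p}(\pi u).
\end{equation}
So the function \(s\mapsto\Phi_{G_p}(u,s)\) is observed at \(n!\) points of
\(\R^q\). When these are well spread they control polynomials of degree nearly
\((n!)^{1/q}\), and a Taylor polynomial of degree \(k\) is accurate to about
\(e^{-k}\), up to logarithms in the exponent. Analyticity in \(u\) covers the
frequencies at which the points are not well spread.

For the converse we need a polynomial that vanishes on all \(n!\) subspaces
\(\{s=M^\top\pi u\}\) and whose gradient there is not small. Counting dimensions
gives the vanishing but no bound on the gradient. A trace inequality gives both.
The polynomial then defines a change of loadings and noise laws that moves the
oracle and leaves the law of the data unchanged.

\subsection{Conclusion}

Under Assumption~\ref{asm}, the best rowwise correction of the sample
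eigenvectors can be reproduced, up to a rotation, without knowing any noise law.
The unavoidable extra error is \(\exp\{-(n!)^{1/q+o(1)}\}\). These are
information-theoretic statements. We make no claim about computing time, about
the size of \(n_0\), or about attainability when \(n(\log n)^2>\log p\). The
exponent \(1/2\) is shown to be optimal for \(\sD\), but not for \(\sR\).

\appendix
\section{Proofs and auxiliary lemmas}

We use two published inequalities.
\begin{enumerate}[itemsep=0in]
\item[(BG)] \citep{brudnyi1973} If \(\mathcal K\subset\R^d\) is a convex body,
\(S\subset\mathcal K\) has positive volume, and \(P\) is a real polynomial of
degree at most \(k\), then
\(\sup_{\mathcal K}|P|\leq(4d\vol\mathcal K/\vol S)^k\sup_S|P|\).
\item[(W)] \citep{wongkew1993} Let \(Z\) be the set of zeros, in a ball of radius
\(R\), of a nonzero real polynomial of degree at most \(k\) on \(\R^q\). The
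\(\delta\)-neighborhood of \(Z\) has volume at most
\(C\sum_{l=1}^q(k\delta)^lR^{q-l}\).
\end{enumerate}
Inequalities between suprema, such as (BG), extend to complex coefficients:
multiply by a phase and take the real part.

\subsection{Regular score matrices}

For \(j>q\), call \(A\in\R^{j\times q}\) \emph{regular} if \(\|A\|_2\leq C_0j\)
and no \(q+1\) of its rows lie in a slab of width
\(\gamma:=j^{-q-2}/C_0\). The constant \(C_0=C_0(q,L)\geq1\) is fixed in the next
lemma. We write \(\sigma_q\) for the \(q\)th largest singular value.

\begin{lemma}\label{lem:regular}
For a suitable \(C_0\), the first \(j\) rows of \(M\) form a regular matrix with
probability at least \(1-1/(100j)\). If \(A\) is regular, then:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0in]
\item \(\sigma_q(A)\geq\gamma/2\), and \(\|A^\top(\pi-\pi')\|_2\geq\gamma\) for
permutation matrices \(\pi\neq\pi'\);
\item for each \(\pi\), at most \(C^j\) permutations \(\pi'\) satisfy
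\(\sigma_q(A^\top(\pi-\pi'))<\gamma\).
\end{enumerate}
\end{lemma}

\begin{proof}
The norm condition fails with probability at most \(L^2/(C_0^2j)\). If
\(a_0,\dots,a_q\) lie in a slab of width \(\gamma\), the square matrix with rows
\(a_l-a_0\) has \(\sigma_q\leq\sqrt q\,\gamma\). Hence some \(a_l\), \(l\geq1\), is
within \(q\gamma\) of the affine hull of the other \(q\) points. Given those
points, this has probability at most \(2qL\gamma\). A union bound gives
\(2q^2Lj^{q+1}\gamma=2q^2L/(C_0j)\), and the first claim follows.

If \(\sigma_q(A)<\gamma/2\), all rows lie in a slab of width \(\gamma\). If two
rows are within \(\gamma\), they lie in such a slab together with any \(q-1\)
others. Since \((\pi-\pi')^\top A\) has a row that is a difference of two distinct
rows of \(A\), this proves (i).

For (ii), suppose that \(|(\pi-\pi')^\top A\theta|<\gamma\) for a unit vector
\(\theta\). After a small perturbation, the entries of \(x=A\theta\) are distinct.
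The permutation \(\pi\pi'^\top\) sends each entry of \(x\) to one within \(\gamma\)
of it, so it changes each rank by less than \(q\). This leaves at most \((2q)^j\)
possibilities for each ordering of \(x\). The orderings correspond to the cells
cut out of \(\R^q\) by \(\binom j2\) hyperplanes, of which there are at most
\(j^{2q}\).
\end{proof}

\subsection{The stability lemma}

\begin{lemma}[Values control gradients]\label{lem:stable}
Fix \(\epsilon\in(0,1)\). Let \(A\in\R^{j\times q}\) be regular, and suppose that
\(j\leq1+\log T\) and \(T\leq(j!)^{(1-\epsilon)/q}\). Let \(\Delta(u,s)\) be entire
on \(\mathbb C^j\times\mathbb C^q\) and symmetric in the coordinates of \(u\), with
\begin{equation}\label{eq:growth}
 |\Delta(u,s)|\leq2\exp\{L^2|\im u|^2+L|\im s|\}.
\end{equation}
If \(|\Delta(u,A^\top u)|\leq e^{-T}\) for all \(u\in\R^j\), then
\[
 |\nabla_s\Delta(u_0,A^\top u_0)|\leq e^{-T+o(T)}
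 \qquad\text{for all }u_0\in\R^j\text{ with }|u_0|\leq\sqrt{2T}.
\]
The term \(o(T)\), as \(T\to\infty\), depends only on \(q,L,\epsilon\).
\end{lemma}

\begin{proof}
Let \(T\), and hence \(j\), be large. Put
\[
 \omega:=e^{\sqrt{\log T}},\qquad r:=\sqrt T/\omega,\qquad
 R:=3C_0j\sqrt T,\qquad k:=\lceil4T/\log T\rceil .
\]
Every fixed power of \(j\) is \(o(\omega)\), and \(\omega=T^{o(1)}\).

\paragraph{Spreading the points.}
By Lemma~\ref{lem:regular}(ii), greedy selection gives a set \(\mathcal T\) of
\(N\geq j!/C^j\) permutations with \(\sigma_q(A^\top(\pi-\pi'))\geq\gamma\) for
distinct \(\pi,\pi'\in\mathcal T\). Let \(w\) be uniform on the ball
\(\{|w|\leq r\}\) of \(\R^j\), and set \(x_\pi:=A^\top\pi(u_0+w)\). Then
\(|x_\pi|\leq R\).

Write \(v_d\) for the volume of the unit ball of \(\R^d\). The projection of
\(w\) on a \(q\)-dimensional subspace has density at most
\(v_{j-q}/(v_jr^q)\leq(j/r)^q\). So \(x_\pi-x_{\pi'}\) has density at most
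\((j/(\gamma r))^q\) for distinct \(\pi,\pi'\in\mathcal T\). Define \(\delta\) by
\[
 Nv_q(2\delta)^q\bigl(j/(\gamma r)\bigr)^q=1/4 .
\]
Each \(x_\pi\), \(\pi\in\mathcal T\), is within \(2\delta\) of another such point
with probability at most \(1/4\). By Markov's inequality there is a set \(S\),
filling at least half of the ball, such that for \(w\in S\) at least \(N/2\) of
the balls of radius \(\delta\) about these points are pairwise disjoint. From the
definition of \(\delta\),
\begin{equation}\label{eq:delta}
\begin{gathered}
 \tfrac12Nv_q\delta^q\geq\omega^{-2q}R^q,\\
 k\delta/R\leq TN^{-1/q}\leq C^j(j!)^{-\epsilon/q}\leq T^{-\epsilon/2}.
\end{gathered}
\end{equation}

\paragraph{A discrete Remez inequality.}
This step follows the idea of \citet{yomdin2011}. Fix \(w\in S\), and let \(P\) be
a real polynomial of degree at most \(k\) with \(|P(x_\pi)|\leq1\) for all \(\pi\).
Each of the disjoint balls either lies in \(\{|P|\leq2\}\) or meets
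\(\{P^2=4\}\). By (W) and \eqref{eq:delta}, the balls of the second kind have
total volume at most \(CT^{-\epsilon/2}R^q\). Hence \(|P|\leq2\) on a subset of
\(\{|s|\leq2R\}\) of volume at least \(\frac12\omega^{-2q}R^q\). By (BG) and
scaling, every polynomial of degree at most \(k\) satisfies
\begin{equation}\label{eq:remez}
 \sup_{s\in\R^q,\,|s|\leq2R}|P(s)|\leq2\omega^{3qk}\max_\pi|P(x_\pi)|
 =e^{o(T)}\max_\pi|P(x_\pi)| .
\end{equation}

\paragraph{Interpolation in \(s\).}
For real \(u\), let \(P_u\) be the Taylor polynomial of \(\Delta(u,\cdot)\) at
zero of degree \(k\). By \eqref{eq:growth} and Cauchy's estimate, for complex
\(s\) with \(|s|\leq2R\),
\begin{equation}\label{eq:taylor}
 |\Delta(u,s)-P_u(s)|\leq\sum_{l>k}2\Bigl(\frac{2eLR}l\Bigr)^l
 \leq4T^{-k/3}\leq e^{-T}.
\end{equation}
Take \(u=u_0+w\) with \(w\in S\). Symmetry gives
\(|\Delta(u,x_\pi)|=|\Delta(\pi u,A^\top\pi u)|\leq e^{-T}\). By
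\eqref{eq:remez} and \eqref{eq:taylor},
\(|\Delta(u_0+w,s)|\leq e^{-T+o(T)}\) for all \(w\in S\) and real \(|s|\leq2R\).

\paragraph{Return to \(u_0\).}
Fix such an \(s\). For real \(|w|\leq r\), the function
\(z\mapsto\Delta(u_0+zw,s)\) is bounded by \(2e^{L^2T}\) on \(|z|\leq\omega\). So
the Taylor polynomial of \(w\mapsto\Delta(u_0+w,s)\) of degree
\(k':=\lceil(L^2+2)T/\log\omega\rceil\) has error at most \(e^{-T}\) on
\(|w|\leq r\). Apply (BG) to this polynomial and the set \(S\). Since
\((8j)^{k'}=e^{o(T)}\), we obtain \(|\Delta(u_0,s)|\leq e^{-T+o(T)}\).

By \eqref{eq:taylor}, \(P_{u_0}\) obeys the same bound for real \(|s|\leq2R\).
Markov's polynomial inequality, on segments of length two centered at
\(A^\top u_0\), bounds its partial derivatives there by \(k^2e^{-T+o(T)}\).
Cauchy's estimate and \eqref{eq:taylor} bound those of the remainder by
\(e^{-T}\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

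Limits are taken as \(n\to\infty\), uniformly in the model and in \(p\) with
\(\log p\geq n(\log n)^2\). We write \(\vartheta\) for any bound of the form
\(p^{-1/2}(\log p)^C\). We condition on \(M\) and assume that it is regular, which
has probability \(1-o(1)\). Then \((M,G_p)\) is a candidate.

For every \(G\), the definition of \(\mathcal F\) shows that \(\Phi_G\) is entire
and bounded by half the right side of \eqref{eq:growth}. At real arguments,
\(\Phi_G\) and its first two derivatives in \(s\) are bounded by
\(L^2e^{-|u|^2/2}\).

\paragraph{Fit of the characteristic function.}
The empirical characteristic function has mean \(\varphi_{M,G_p}\), and
\(|U|\leq p^{2n}\). By Hoeffding's inequality, its error exceeds
\(p^{-1/2}\log p\) somewhere on \(U\) with probability at most
\(4p^{2n}e^{-(\log p)^2/4}=o(1)\). We work off this event. Candidate functions
\(\varphi_{m,G}\) are \(Cn^2\)-Lipschitz, and they are smaller than \(1/p\) outside
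\([-\log p,\log p]^n\). Hence
\begin{equation}\label{eq:fit}
 \sup_{u\in\R^n}|\varphi_{\hat m,\hat G}(u)-\varphi_{M,G_p}(u)|\leq\vartheta .
\end{equation}

\paragraph{Alignment of the scores.}
Restrict the difference in \eqref{eq:fit} to \(u=zv\), for a real unit vector
\(v\). It is bounded by \(C\) on \(|\im z|\leq n^{-2}\). By the three-lines theorem
it is bounded by \(\vartheta\) on \(|\im z|\leq1/(n^2\log p)\), so its second
derivative at zero is bounded by \(\vartheta\). The second moment matrix of a
candidate is \(mm^\top+\delta_G^2I_n\), where \(\delta_G^2\) is the mean noise
variance. Thus the two second moment matrices differ by at most \(\vartheta\).
Since \(n>q\), their least eigenvalues are the two noise variances. Weyl's
inequality gives \(\|\hat m\hat m^\top-MM^\top\|_2\leq\vartheta\).

Let \(X:=\hat m^\top M(M^\top M)^{-1}\). Since \(\sigma_q(M)\geq n^{-C}\), we have
\(\|X^\top X-I_q\|_2\leq\vartheta\) and \(\|\hat mX-M\|_2\leq\vartheta\). So the
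orthogonal polar factor \(O\) of \(X\) satisfies \(\|m'-M\|_2\leq\vartheta\), where
\(m':=\hat mO\). Let \(G'\) be the image of \(\hat G\) under
\(\beta\mapsto O^\top\beta\). Then
\[
 \varphi_{m',G'}=\varphi_{\hat m,\hat G},\qquad \hat b_i=O\eta_{m',G'}(y_i).
\]
Replacing \(m'\) by \(M\) changes \(\Phi_{G'}(u,m'^\top u)\) and
\(\nabla_s\Phi_{G'}(u,m'^\top u)\) by at most \(\vartheta\), uniformly in real
\(u\). Therefore \(\Delta:=\Phi_{G'}-\Phi_{G_p}\) satisfies \eqref{eq:growth} and
\(|\Delta(u,M^\top u)|\leq\vartheta\) on \(\R^n\).

\paragraph{The gradient.}
Fix \(\vartheta\) at the largest of the values used so far, and set
\[
 T:=\min\bigl\{\log(1/\vartheta),\,(n!)^{(1-\epsilon/2)/q}\bigr\},
 \qquad j:=\min\{n,\lceil\log T\rceil\}.
\]
Then \(T\geq\frac13n(\log n)^2\), so \(n\log T=o(T)\). Also
\(T\leq(j!)^{(1-\epsilon/2)/q}\). With probability \(1-o(1)\), the matrix \(A\) of
the first \(j\) rows of \(M\) is regular, and we assume this too. Let \(M''\) hold
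the remaining rows. For each real \(u''\in\R^{n-j}\), apply
Lemma~\ref{lem:stable} to
\((u',s)\mapsto\Delta((u',u''),s+M''^\top u'')\). This gives
\[
 |\nabla_s\Delta(u,M^\top u)|\leq e^{-T+o(T)}
\]
for \(|u|\leq\sqrt{2T}\). For larger \(|u|\) the same bound follows from Gaussian
decay.

\paragraph{The rule.}
Write \(f,f'\) for \(f_{M,G_p},f_{m',G'}\), and \(\eta'\) for \(\eta_{m',G'}\). By
\eqref{eq:fourier}, the transforms of \(f'-f\) and \(\eta'f'-\eta^*f\) are bounded
by
\[
 \min\{e^{-T+o(T)},Ce^{-|u|^2/2}\}\leq e^{-T+o(T)}e^{-|u|^2/(2T)} .
\]
Since \(T^{n/2}=e^{o(T)}\), Fourier inversion bounds both functions uniformly by
\(e^{-T+o(T)}\). The identity
\(f(\eta'-\eta^*)=(\eta'f'-\eta^*f)-\eta'(f'-f)\) now gives
\[
 \sD\leq\frac1p\sum_i\min\{2L,\kappa/f(y_i)\}
\]
for a deterministic \(\kappa=e^{-T+o(T)}\). The right side does not involve the
fitted model. Its expectation given \(M\) is
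\[
 \int\min\{2Lf,\kappa\}\leq(2T^2)^n\kappa+2L\int_{\|y\|_\infty>T^2}f
 =e^{-T+o(T)},
\]
because the noise is sub-Gaussian and \(|M\beta_i|\leq Cn\leq CT\). By Markov's
inequality and \eqref{eq:RD}, \(\max\{\sD,\sR\}\leq e^{-T+o(T)}\) with probability
\(1-o(1)\). For large \(n\) this is below the stated bound. \qed

\subsection{A polynomial that the data cannot see}

Put
\[
 k:=\lceil C_1^{\,n}(n!)^{1/q}\rceil,\qquad K:=k^{nk},
\]
where \(C_1=C_1(q,L)\) is large enough for the proof below. In particular
\(k\geq9n^2\). Let \(\mathcal S\) be the space of real polynomials \(W(u,s)\) of
degree at most \(2k\) that are symmetric in \(u\in\R^n\) and divisible by
\((u_1\cdots u_n)^3\). Let \(\|W\|\) be the largest absolute value of a coefficient.

\begin{lemma}\label{lem:poly}
For each regular \(M\in\R^{n\times q}\) there is a homogeneous
\(W_M\in\mathcal S\), with \(\|W_M\|\leq1\), such that \(W_M(u,M^\top u)=0\) for all
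\(u\), and \(|\nabla_sW_M(u,M^\top u)|\geq K^{-C}\) for some \(u\in[-1,1]^n\).
\end{lemma}

\begin{proof}
The comparison of traces below is in the spirit of \citet{landau1967}. Identify
forms of degree \(k\) on \(\R^{n+q}\) with symmetric tensors, through
\(W(z)=\langle W,z^{\otimes k}\rangle\), and use the Euclidean inner product of
tensors. Let \(V_\pi:=\{(u,M^\top\pi u):u\in\R^n\}\). There is an orthogonal
decomposition
\[
 \operatorname{Sym}^k\R^{n+q}\cong\bigoplus_{a=0}^k
 \operatorname{Sym}^{k-a}V_\pi\otimes\operatorname{Sym}^aV_\pi^\perp
\]
according to the degree \(a\) in the coordinates normal to \(V_\pi\). A form
vanishes on \(V_\pi\) exactly when its component with \(a=0\) is zero. That summand
has dimension \(d:=\binom{k+n-1}{n-1}\). Let \(J_\pi\) be the orthogonal projector
onto the summands with \(a\leq1\). Its rank is
\[
 d':=d\Bigl(1+\frac{qk}{k+n-1}\Bigr)\geq1.9\,d .
\]

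\paragraph{The projectors are nearly orthogonal.}
Let \(Q_\pi\) project \(\R^{n+q}\) onto \(V_\pi^\perp\), and let
\(H_\pi:=I-Q_\pi/2\). The operator \(H_\pi^{\otimes k}\) multiplies the \(a\)th
summand by \(2^{-a}\), so \(J_\pi\preceq2H_\pi^{\otimes k}\) on symmetric tensors.
Hence
\begin{equation}\label{eq:trace}
 \tr(J_\pi J_{\pi'})\leq4\sum_{a_1+\dots+a_{n+q}=k}
 \lambda_1^{a_1}\cdots\lambda_{n+q}^{a_{n+q}},
\end{equation}
where the \(\lambda_i\) are the eigenvalues of \(H_\pi H_{\pi'}\). As
\(H_\pi^{-1}=I+Q_\pi\), they are the min-max values of the quotient
\[
 \frac{|z|^2-\frac12|Q_{\pi'}z|^2}{|z|^2+|Q_\pi z|^2}\in(0,1].
\]

Suppose that \(M^\top(\pi-\pi')\) has \(l\) singular values of size at least
\(\gamma\). Then \(|M^\top(\pi-\pi')u|\geq\gamma|u|\) on an \(l\)-dimensional
subspace. Let \(z=(u,s)\), with \(u\) in that subspace and \(s\) arbitrary. We have
\(|s-M^\top\pi u|\leq Cn|Q_\pi z|\), and likewise for \(\pi'\). Subtracting bounds
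\(|u|\), and then \(|s|\), so that \(|z|\leq n^C(|Q_\pi z|+|Q_{\pi'}z|)\). Thus
\(q+l\) of the \(\lambda_i\) are at most \(1-n^{-C}\). In \eqref{eq:trace}, sum the
geometric series in these eigenvalues and bound the other \(n-l\) by one. This
gives
\[
 \tr(J_\pi J_{\pi'})\leq n^C\binom{k+n-l-1}{n-l-1}\leq n^Cdk^{-l}.
\]
By Lemma~\ref{lem:regular} we may take \(l=1\) for all \(\pi'\neq\pi\), and \(l=q\)
for all but \(C^n\) of them. For large \(C_1\), therefore,
\[
 \sum_{\pi'\neq\pi}\tr(J_\pi J_{\pi'})
 \leq n^Cd\Bigl(\frac{C^n}k+\frac{n!}{k^q}\Bigr)\leq\frac d{10}.
\]

\paragraph{A vanishing form with a large gradient.}
Let \(\Pi\) project onto \(\sum_\pi\operatorname{Sym}^kV_\pi\), a space of
dimension at most \(n!\,d\), and let \(J:=\sum_\pi J_\pi\). By the Cauchy--Schwarz
inequality,
\[
 \tr(\Pi J)\leq\sqrt{n!\,d}\,\sqrt{n!\,(d'+d/10)}\leq\tfrac34n!\,d'
 =\tfrac34\tr J .
\]
Permuting the coordinates of \(u\) permutes the \(V_\pi\) transitively and commutes
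with \(\Pi\). Hence \(\tr((I-\Pi)J_I)\geq d'/4\), and so
\(\|J_I(I-\Pi)\|_2\geq1/2\). We obtain a form \(W_0\) of tensor norm one that
vanishes on every \(V_\pi\) and for which \(J_IW_0\) has tensor norm at least
\(1/2\).

Some entry of the tensor \(J_IW_0\) has size at least \(\frac12(n+q)^{-k/2}\). By
polarization, the supremum of this form on the unit ball is at least \(e^{-k}\)
times as large. The form equals \(\nabla W_0(z-Q_Iz)^\top Q_Iz\), and on \(V_I\) we
have \(\nabla_uW_0=-M\nabla_sW_0\). So some coordinate \(g(u)\) of
\(\nabla_sW_0(u,M^\top u)\) has \(\sup_{[-1,1]^n}|g|\geq K^{-C}\).

\paragraph{Symmetrization.}
On at least half of the cube \([-1,1]^n\), all \(|u_t|\) and all \(|u_t-u_{t'}|\),
\(t\neq t'\), are at least \(1/(2n^2)\). By (BG), some such point \(\bar u\) has
\(|g(\bar u)|\geq K^{-C}\). Define
\begin{gather*}
 w(u):=\prod_t\Bigl[\frac{u_t^3}{\bar u_t^3}
 \prod_{t'\neq t}\frac{u_t-\bar u_{t'}}{\bar u_t-\bar u_{t'}}\Bigr],\\
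 W_1(u,s):=\sum_\pi w(\pi u)W_0(\pi u,s).
\end{gather*}
Then \(W_1\in\mathcal S\), \(\|W_1\|\leq K^C\), and \(W_1\) vanishes on \(V_I\). Since
\(w(\pi\bar u)\) is one for \(\pi=I\) and zero otherwise, a coordinate of
\(\nabla_sW_1(\bar u,M^\top\bar u)\) equals \(g(\bar u)\). Each of the at most
\(2k+1\) homogeneous parts of \(W_1\) lies in \(\mathcal S\) and vanishes on \(V_I\).
Take the one with the largest \(s\)-gradient at this point and divide it by
\(K^C\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first prove (a), with \(k\), \(K\) and \(\mathcal S\) as above.

\paragraph{From polynomials to models.}
Let \(\chi\) be the density of the average of \(2k+1\) independent uniform
variables on \([-1,1]\). Its weak derivatives of order at most \(2k\) are bounded by
\((2k+1)^{2k+1}\). Put \(\tau:=(2k+1)^{-2k-1}/(2n)\). For
\(a\in\{3,\dots,2k\}^n\) and \(\sigma\in\{\pm1\}^n\), the function
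\[
 g_{a,\sigma}:=\tfrac12\mathbf 1_{[-1,1]}+\tau\sum_{t=1}^n\sigma_t\chi^{(a_t)}
\]
is a probability density on \([-1,1]\) with mean zero and variance \(1/3\). Its
convolution \(F_{a,\sigma}\) with the standard normal law belongs to
\(\mathcal F\). Expanding the tensor power gives
\begin{equation}\label{eq:polar}
 (2\tau)^{-n}\sum_\sigma\sigma_1\cdots\sigma_n\,g_{a,\sigma}^{\otimes n}
 =\sum_\pi\chi^{(a_{\pi(1)})}\otimes\dots\otimes\chi^{(a_{\pi(n)})}.
\end{equation}

Let \(\psi(\beta):=\prod_{l=1}^qC_0n^2\chi(C_0n^2\beta^{(l)})\), where
\(\beta^{(l)}\) are the coordinates of \(\beta\). For
\(W=\sum W_{a,c}u^as^c\in\mathcal S\), define a signed measure on pairs
\((\beta,F)\) by
\[
 \Gamma_W:=\frac1{n!\,(2\tau)^n}\sum_{a,c,\sigma}W_{a,c}\,\sigma_1\cdots\sigma_n\;
 \partial^c\psi(\beta)\,d\beta\otimes\delta_{F_{a,\sigma}} .
\]
Its \(\beta\)-marginal is zero. Extending \(G\mapsto\Phi_G\) linearly and using
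\eqref{eq:polar},
\begin{equation}\label{eq:theta}
\begin{gathered}
 \Phi_{\Gamma_W}(u,s)=W(-\ii u,-\ii s)\,\Theta(u,s),\\
 \Theta(u,s):=e^{-|u|^2/2}\,\hat\psi(s)\prod_t\hat\chi(u_t).
\end{gathered}
\end{equation}
Under a base law \(G_0\), let \(\beta\) be uniform on \([-\sqrt3,\sqrt3]^q\), and let
\(F=F_{a,\sigma}\) for an independent uniform label \((a,\sigma)\). The derivative
bounds give \(|\Gamma_W|\leq K^C\|W\|G_0\). So for some \(\tau_1=K^{-C}\), the
measure \(G_W:=G_0+\Gamma_W\) is a probability law with
\(\int\beta\beta^\top dG_W=I_q\) whenever \(W\) is in the cube
\(\mathcal C:=\{W\in\mathcal S:\|W\|\leq\tau_1\}\).

\paragraph{The prior.}
Draw \(W\) uniformly from \(\mathcal C\), and then pairs \((\beta_i^0,F_i)\)
independently from \(G_W\). Draw an independent matrix \(M^0\) of standard normal
entries, and let \(y_i=M^0\beta_i^0+e_i\). Put
\[
 \Omega:=\frac1p\sum_i\beta_i^0\beta_i^{0\top},\qquad
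 \beta_i:=\Omega^{-1/2}\beta_i^0,\qquad M:=M^0\Omega^{1/2}.
\]
Below, each error term \(C\varepsilon_p\) comes from Hoeffding's inequality for
conditionally independent terms bounded by \(C\). It is valid outside an event of
probability \(C/p\), and \(p\) is as large as we wish when \(C_*\) is large. In this
sense \(\|\Omega-I_q\|_2\leq C\varepsilon_p\) and
\(\max_i|\beta_i-\beta_i^0|\leq C\varepsilon_p\). Conditionally on pairs for which
\(\frac12I_q\preceq\Omega\preceq2I_q\), the data follow a model that satisfies
Assumption~\ref{asm}, with Gaussian scores and all noise variances equal to
\(4/3\).

\paragraph{Regret dominates the distance to the Bayes rule.}
Write \(\eta_W:=\eta_{M^0,G_W}\), and let \(\ell_W\) be its mean squared error under
\(G_W\). For two arrays of \(p\) vectors let
\(\operatorname{dist}(b,b')^2:=\min_Op^{-1}\sum_i|b_i-Ob_i'|^2\). This is a
pseudometric, and we identify a rule with its values at \(y_1,\dots,y_p\).

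Given \((W,M^0,Y)\), the vectors \(\beta_i^0-\eta_W(y_i)\) are independent and
centered. So their averaged outer products with \(\hat b_i\), and with
\(\eta_W(y_i)\), have norm at most \(C\varepsilon_p\). Expanding the square,
uniformly in \(O\), gives
\[
 \ell(\hB)\geq\operatorname{dist}(\hat b,\eta_W)^2+\ell_W-C\varepsilon_p .
\]
The oracle does at least as well as the rule \(\eta_W\). Up to \(C\varepsilon_p\),
the risk of that rule given the pairs is an average of i.i.d.\ terms with mean
\(\ell_W\). Thus \(\ell^*\leq\ell_W+C\varepsilon_p\), and
\begin{equation}\label{eq:bayes}
 \sR\geq\operatorname{dist}(\hat b,\eta_W)^2-C\varepsilon_p .
\end{equation}

\paragraph{Indistinguishable pairs.}
Condition on a regular \(M^0\), and let
\(W':=W+(\tau_1/\dim\mathcal S)W_{M^0}\). Here \(\dim\mathcal S\leq K^C\). For at
least half of the \(W\in\mathcal C\), by volume, also \(W'\in\mathcal C\). Fix such a
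\(W\). By \eqref{eq:theta} and Lemma~\ref{lem:poly}, the rows \(y_i\) have the same
density \(f\) under \(W\) and \(W'\), so \(Y\) has the same law. For
\(u\in[-1,1]^n\) we have
\(\Theta(u,M^{0\top}u)\geq e^{-n/2}(\cos1)^{n+q}\). Hence, by \eqref{eq:fourier},
the transform of \((\eta_W-\eta_{W'})f\) has size at least \(K^{-C}\) at the point
given by the lemma. It follows that
\(\|\eta_W-\eta_{W'}\|_{L^2(f)}\geq K^{-C}\).

No rotation removes this difference. Both rules satisfy
\(\int\eta(y)y^\top f(y)\,dy=M^{0\top}\). Since \(\sigma_q(M^0)\geq n^{-C}\), the
Cauchy--Schwarz inequality gives
\(\|I_q-O\|_2\leq n^C\|\eta_W-O\eta_{W'}\|_{L^2(f)}\) for every \(O\). The triangle
inequality then yields
\[
 \min_O\|\eta_W-O\eta_{W'}\|_{L^2(f)}\geq\alpha,\qquad\alpha:=K^{-C}.
\]

\paragraph{Worst-model probability bound.}
We have \(\log K\leq C^n(n!)^{1/q}\). So for large \(C_*\) and
\(p\geq\rho_n^{-3}\), both \(\rho_n\) and \(\varepsilon_p\) are as small a multiple of
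\(\alpha^2\) as we wish. Hoeffding's inequality for the second moments of
\((\eta_W,\eta_{W'})\) gives \(\operatorname{dist}(\eta_W,\eta_{W'})\geq\alpha/2\)
with probability at least \(0.99\). On that event \(\hat b\) is at distance at least
\(\alpha/4\) from one of the two rules. Thus the probabilities of
\(\operatorname{dist}(\hat b,\eta_W)\geq\alpha/4\) under \(W\) and of
\(\operatorname{dist}(\hat b,\eta_{W'})\geq\alpha/4\) under \(W'\) add to at least
\(0.99\). Integrating over \(W\) counts each point of \(\mathcal C\) at most twice,
so
\[
 \PP\bigl(\operatorname{dist}(\hat b,\eta_W)\geq\alpha/4\mid M^0\bigr)\geq0.99/4 .
\]
The matrix \(M^0\) is regular with probability at least \(0.99\). By
\eqref{eq:bayes} and \eqref{eq:RD}, with probability at least \(1/5\) the pairs
define an admissible model and \(\min\{\sD,\sR\}\geq\rho_n\). Some admissible
realization of the pairs therefore has conditional probability at least \(1/5\).
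This proves (a).

\paragraph{The parametric term.}
For (b), split the variables into \(2q\) groups whose sizes differ by at most one.
Assign two groups to each coordinate axis of \(\R^q\), with opposite loadings on
that axis, scaled so that \(B^\top B=pI_q\). The \(2q\) loading values have squared
lengths in \([1,2q]\) and nonpositive inner products with each other. Take standard
Gaussian scores and \(N(0,v)\) noise, and write \(\eta_v\) for the oracle. We compare
\(v=1\) with \(v=1+t\), where \(t:=1/(2\sqrt{np})\). The Kullback--Leibler divergence
between the two laws of \((M,Y)\) is at most \(npt^2/4=1/16\). Their total variation
distance is therefore below \(1/5\).

For a row \(i\) and a loading value \(b\), put
\(\Lambda_b:=\frac12(|y_i-Mb|^2-|y_i-M\beta_i|^2)\). By the law of large numbers,
\(\Lambda_b/n-\frac12|b-\beta_i|^2\to0\) in probability as \(n\to\infty\). So with
probability \(1-o(1)\), at least half of the rows have
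\(n/2\leq\Lambda_b\leq Cn\) for all \(b\neq\beta_i\).

For such a row and \(v\in[1,1+t]\), the posterior weight \(w_b\) of each
\(b\neq\beta_i\) lies between \(e^{-Cn}\) and \(Ce^{-n/4}\). Thus
\(\eta_v=\eta_v(y_i)\) equals \(\beta_i+o(1)\), and
\[
 \frac12\frac{\partial}{\partial v}|\eta_v|^2
 =v^{-2}\sum_{b\neq\beta_i}w_b\Lambda_b\,\eta_v^\top(b-\eta_v)\leq-e^{-Cn}.
\]
Rotations preserve length. Hence, on this event, the distances \(\sD\) from any
estimator to the two oracles add to at least
\[
 \frac1p\sum_i\bigl||\eta_1(y_i)|-|\eta_{1+t}(y_i)|\bigr|\geq e^{-Cn}p^{-1/2}.
\]
In one of the two models, \(\sD\) is at least half of this bound with probability at
least \(2/5-o(1)\). This proves (b). \qed

\end{document}
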